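# The number of particles needed for efficient inference from Monte Carlo log-likelihoods in strongly mixing analytic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metamodel-based inference for a partially observed Markov process fits a surface to log-likelihood estimates produced by the bootstrap particle filter. These estimates are biased, and in general so is the maximizer of the surface. We determine, up to constant factors, how small the filters can be if their outputs may be combined in any way to remove the bias. The procedures we consider learn about the model only through the log-likelihood estimates from $M$ filter runs, each using fresh random numbers and at most $J$ particles. We assume that the transition and measurement densities are bounded above and below and analytic in the parameter, and that the likelihood of the $n$ observations has a well-separated, nondegenerate maximum. Suppose that $(\log n)^3\le M\le n^{1-\eta}$ for a fixed $\eta>0$. The maximum likelihood estimate can then be recovered with error $o_P(n^{-1/2})$, uniformly over such models, when $J\ge C(\log n)^3/(\log M)^2$. When $J\le c(\log n)^3/(\log M)^2$, no procedure uniformly attains even $O_P(n^{-1/2})$, already for a single parameter. Summed over all runs, $O\{(\log n)^3\}$ particles are sufficient and order $(\log n)^3/(\log\log n)^2$ are necessary.

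**keywords:** simulation-based inference, particle filter, Jensen bias, Richardson extrapolation, minimax lower bound

## 1 Introduction

A *simulated log-likelihood* is an estimate of the log-likelihood $\ell(\theta)$ computed by running the simulator of a model. For a partially observed Markov process (POMP), the standard example is the logarithm $\ell^S_J(\theta)$ of the likelihood estimate returned by a bootstrap particle filter with $J$ particles. The likelihood estimate is unbiased, but its logarithm is not. For a well-mixing model with $n$ observations, the *Jensen bias* $\ell(\theta)-\mathbb E\,\ell^S_J(\theta)$ is of order $n/J$.

Particle Markov chain Monte Carlo avoids this bias by working with the likelihood estimate itself [1]. It is usually tuned so that $\ell^S_J$ has variance near one [8], which takes order $n$ particles per run [2]. Correlating successive runs can reduce this to a smaller power of $n$ [3].

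Ionides et al. [9] instead fitted a smooth curve through noisy simulated log-likelihoods. Park [17] developed this idea into a metamodel that remains valid when the filters are small and the noise is large. The target of Park's method is a *simulation-based proxy*, the maximizer of the expected simulated log-likelihood averaged over the data. The proxy need not equal the true parameter, and Park presents the possibility of this bias as the price of scalability [17, Section 2.1]. Lee [11] showed that even for independent observations, uncorrected simulated likelihood generally needs $J/\sqrt n\to\infty$ for its bias to be negligible.

We ask how far the metamodel approach can be improved. The number of particles may vary between runs, the runs may be chosen adaptively, and the outputs may be combined in any way. A natural strategy is to extrapolate to $1/J=0$. The following example shows the difficulty.

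**Example 1.** Run filters with $J_0,2J_0,\dots,kJ_0$ particles, interpolate the outputs by a polynomial in the reciprocal of the filter size, and evaluate it at zero. This cancels the first $k-1$ terms in an expansion of the bias. However, the last output receives weight $k^k/k!\sim e^k/\sqrt{2\pi k}$. When $k$ is of order $\log n$, the Monte Carlo noise is multiplied by a power of $n$.

Noise can be reduced either by making more runs or by spreading the filter sizes over a wider range. We find the exchange rate between these two resources. Consider strongly mixing, analytically parametrized models with a regular likelihood (Assumptions 1 and 2 below), and allow $M$ runs, where $(\log n)^3\le M\le n^{1-\eta}$. The filter size needed in the worst case to match the maximum likelihood estimate (MLE) to within $o_P(n^{-1/2})$ is

$$
J\asymp\frac{(\log n)^3}{(\log M)^2}. \tag{1}
$$

We prove sufficiency for any fixed number of parameters and necessity for one parameter. Three cases of (1) are as follows.

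| number of runs $M$ | order of the largest filter $J$ |
|---|---|
| $\sqrt n$ | $\log n$ |
| $\exp\sqrt{\log n}$ | $(\log n)^2$ |
| $(\log n)^3$ | $(\log n)^3/(\log\log n)^2$ |

In this class, therefore, scalability need not be paid for with bias. Efficient inference takes $O\{n(\log n)^3\}$ simulated transitions in total. For procedures based on simulated log-likelihoods, the exponent three cannot be lowered.

The closest earlier work concerns bias correction. Lee [11] and Kristensen and Salanié [10] corrected leading bias terms of simulated estimators. Nowozin [16] applied the generalized jackknife to logarithms of importance sampling estimates. Lemaire and Pagès [12] analyzed extrapolation of growing order, assuming a bias expansion. Del Moral et al. [5] expanded particle approximations in powers of $1/J$ at a fixed time horizon. For our purpose the expansion must be uniform in time and explicit in its order, and we prove such an expansion. Limits on the stability of numerical interpolation and extrapolation appear in [6, 18]. We know of no earlier lower bound for inference from particle filter outputs with freely chosen filter sizes.

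Section 2 states the assumptions and extends the metamodel to include the filter size. Section 3 constructs an efficient estimator. Section 4 gives the lower bound and establishes (1). Section 5 discusses limitations. All propositions are proved in the supplementary text after the references.

## 2 Inference from simulated log-likelihoods

### 2.1 Models and procedures

Let $\mathsf\Theta=[-1,1]^d$. The latent Markov chain takes values in a standard Borel space. It has initial density $f_1(x;\theta)$ and transition density $f(x'|x;\theta)$ with respect to a probability measure $\nu$. The observations $y_{1:n}$ have measurement density $g(y_i|x_i;\theta)$. Fix $\epsilon\in(0,1/2)$.

**Assumption 1.** The model is defined for all real $\theta$ within distance $\epsilon$ of $\mathsf\Theta$, and there $f_1$, $f$ and $g$ take values in $[\epsilon,1/\epsilon]$. As functions of $\theta$, they extend holomorphically to the complex $\epsilon$-neighborhood of $\mathsf\Theta$, with modulus at most $1/\epsilon$.

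**Assumption 2.** The data are such that the MLE lies in $[-1+\epsilon,1-\epsilon]^d$ and

$$
\ell(\theta)\le \ell(\theta_{\rm MLE})-\epsilon n\|\theta-\theta_{\rm MLE}\|^2\qquad\text{for all }\theta\in\mathsf\Theta .
$$

The bounds in Assumption 1 are the classical strong mixing condition for particle filters [4]. The densities $f_1$ and $f$ are never evaluated. Assumption 2 describes the usual large-sample behavior of an identifiable model with nonsingular Fisher information; see [7].

A bootstrap filter of size $j$ draws $X_i^1,\dots,X_i^j$ independently from a density $\phi_i$, where

$$
\phi_1=f_1(\cdot\,;\theta),\qquad
\phi_{i+1}=\frac{\sum_l g(y_i|X_i^l;\theta)f(\cdot\,|X_i^l;\theta)}{\sum_l g(y_i|X_i^l;\theta)} .
$$

It returns

$$
\ell^S_j(\theta)=\sum_{i=1}^n\log\Big\{\frac1j\sum_{l=1}^j g(y_i|X_i^l;\theta)\Big\}. \tag{2}
$$

**Definition 1 ($(M,J)$-procedure).** An $(M,J)$-procedure makes at most $M$ filter runs, each with fresh random numbers. Before each run it chooses $\theta$ and a size $j\le J$, using the data, the earlier outputs and its own randomization. It then receives $\ell^S_j(\theta)$. It knows $d$ and $\epsilon$ but has no other access to the model.

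Examples include Park's quadratic regression estimator, the method of Ionides et al. applied to a one-parameter model, and standard particle marginal Metropolis–Hastings.

**Definition 2 (Efficiency).** A sequence of procedures with outputs $\hat\theta$ is *efficient* if $\sqrt n\|\hat\theta-\theta_{\rm MLE}\|\to0$ in probability, uniformly over all models and data satisfying Assumptions 1 and 2.

Until Section 4, the data are fixed and probabilities refer to the simulations. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\epsilon$ and may change between lines.

### 2.2 A metamodel in the parameter and the filter size

In [17], the filter size enters the metamodel through the variance only. We also need to describe its effect on the mean.

**Proposition 1 (Holomorphic metamodel).** Suppose that Assumption 1 holds. There are constants $c_0\in(0,\epsilon)$ and $C$ with the following property. For all $n$, $y_{1:n}$, $\theta^\circ\in\mathsf\Theta$ and integers $k\ge1$, there is a function $\Lambda(z,\theta)$ that is holomorphic on

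$$
\{(z,\theta)\in\mathbb C\times\mathbb C^d:\ |z|<c_0/k,\ \|\theta-\theta^\circ\|<c_0\}
$$

and satisfies $|\Lambda-\ell(\theta^\circ)|\le2n$ there. For real $\theta$ in this range, $\Lambda(0,\theta)=\ell(\theta)$, and for every integer $j>k/c_0$,

$$
\ell^S_j(\theta)=\Lambda(1/j,\theta)+Z+Z',\qquad
\mathbb EZ=0,\quad \mathbb EZ^2\le\frac{Cn}{j},\quad |Z'|\le n\Big(\frac{Ck}{j}\Big)^k .
$$

The proof is in Section S1. Taking $k$ to be a small multiple of $j$ makes the remainder per observation exponentially small in $j$, whatever the length of the data.

## 3 Estimation of the score and $\theta_{\rm MLE}$

### 3.1 Estimation of the score

Let $k=\lceil\log n\rceil$, let $A\ge24$ be a constant, and choose an integer $1\le m\le k$. For $j=1,\dots,k$, define

$$
t_j=\max\Big(j,\ m+\frac j2\Big),\qquad
J_j=\Big\lceil\frac{Ak^3}{t_j^2}\Big\rceil,\qquad
\lambda_j=\prod_{l\ne j}\frac{J_j}{J_j-J_l}. \tag{3}
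$$

The $\lambda_j$ are the weights for polynomial extrapolation from the points $1/J_j$ to zero. Rounding a Chebyshev-like design to integers in order to keep such weights small is an idea of Low et al. [14]. The parameter $m$ lets us accept larger weights in return for smaller filters.

We tie the step of a finite difference to the filter size, so that one extrapolation removes both the Jensen bias and the differencing error. For $\theta\in\mathsf\Theta$ and a coordinate vector $e$, let $D_j$ be the average of $R$ independent copies of

$$
\frac{\ell^S_{J_j}(\theta+\tau_je)-\ell^S_{J_j}(\theta-\tau_je)}{2\tau_j},
\qquad \tau_j=\sqrt{k/J_j}.
$$

Let $\hat s_{m,R}(\theta)$ be the vector whose $e$-coordinate is $n^{-1}\sum_j\lambda_jD_j$. Computing it takes $2dkR$ runs.

**Proposition 2.** Suppose that Assumption 1 holds and that $A=A(d,\epsilon)$ is large enough. The sizes in (3) are distinct, and they satisfy $\max_jJ_j\le\lceil Ak^3/m^2\rceil$ and $\sum_jJ_j\le3Ak^3/m$. For every $\theta\in\mathsf\Theta$,

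$$
\Big\{\mathbb E\big\|\hat s_{m,R}(\theta)-n^{-1}\nabla\ell(\theta)\big\|^2\Big\}^{1/2}
\le \frac{Ce^{10m}}{k^{1/4}\sqrt{nR}}+\frac Cn .
$$

The proof is in Section S2. The source of (1) is now visible. About $k$ terms of the bias are cancelled, and this uses filters of size at least of order $k$. Stable extrapolation spreads the sizes over a further factor $(k/m)^2$. With $M$ runs, we can afford $m$ of order $\log M$.

### 3.2 Estimation of the MLE

Proposition 1 and Cauchy's estimates bound the first three derivatives of $\ell/n$ on $\mathsf\Theta$, in operator norm, by a constant $C_1\ge1$. Put $m_0=\lceil(\log n)/200\rceil$.

**Algorithm 1** (inputs $m$ and $R$).

1. Fix a finite grid in $\mathsf\Theta$ that comes within $(\epsilon/C_1)^{3/2}$ of every point. Run a filter of size $k$ at each grid point, and let $\tilde\theta$ be the point with the largest output.
2. Repeat $\lceil(C_1/\epsilon)\log n\rceil$ times: $\tilde\theta\leftarrow\tilde\theta+\hat s_{m_0,1}(\tilde\theta)/C_1$.
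3. Form the matrix $\hat H$ whose column for the coordinate vector $e$ is $n^{1/5}\{\hat s_{m_0,1}(\tilde\theta+n^{-1/5}e)-\hat s_{m_0,1}(\tilde\theta)\}$.
4. Return $\hat\theta=\tilde\theta-\hat H^{-1}\hat s_{m,R}(\tilde\theta)$.

If a score is requested outside $\mathsf\Theta$, or if $\hat H$ is singular, the algorithm returns zero.

Both of our bounds are expressed through

$$
\Gamma=\sqrt{(\log n)^3/J}.
$$

**Proposition 3 (Upper bound).** There is a constant $C$ for which the following holds. Let $J\ge C\log n$ and $M\ge C(\log n)^2$. Then Algorithm 1, with $m=\lceil(Ak^3/J)^{1/2}\rceil$ and $R=\lfloor M/(4dk)\rfloor$, is an $(M,J)$-procedure for large $n$. Uniformly under Assumptions 1 and 2,

$$
\sqrt n\,\|\hat\theta-\theta_{\rm MLE}\|=O_P\big(M^{-1/3}e^{C\Gamma}+n^{-1/10}\big),
\qquad
\hat H=n^{-1}\nabla^2\ell(\theta_{\rm MLE})+O_P(n^{-1/5}).
$$

The proof is in Section S3. When the first bound tends to zero, Wald intervals based on $\hat\theta$ and $\hat H$ are asymptotically equivalent to those based on the exact likelihood.

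## 4 A lower bound for all procedures

### 4.1 A perturbation that small filters cannot see

Suppose that a particle has weight $2$ with probability $p$ and weight $1$ otherwise. Add a small constant $a$ to both values. To first order, the logarithm of the mean weight increases by $a/(1+p)$. The expected logarithm of the average of $j$ weights increases by $a\beta_j(p)$, where

$$
\beta_j(p)=\mathbb E\,\frac{j}{j+\mathrm{Binomial}(j,p)} .
$$

We let $p$ vary between observations and make $a$ proportional to a function $v(p)$. We choose $v$ so that the changes in the exact log-likelihood accumulate, while the changes seen by every filter of size at most $J$ nearly cancel.

**Proposition 4.** Let $p$ be uniform on $[0,p_0]$, where $p_0=1/12000$. For all integers $N,J\ge1$, there is a real polynomial $v$ such that $\sup_{[0,p_0]}|v|\le e^{19N}$,

$$
\mathbb E\,\frac{v(p)}{1+p}=1,
\qquad\text{and}\qquad
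\max_{1\le j\le J}\big|\mathbb E\,v(p)\beta_j(p)\big|\le5\exp\Big(-\frac{N^{3/2}}{2\sqrt J}\Big).
$$

The proof, in Section S4, rests on the fact that the coefficients of $\beta_j$ are rational functions of $j$ with poles at the negative integers. It uses a classical Chebyshev–Markov rational function, built from a product of the kind used by Newman [15]. Turning an approximation bound into a statistical lower bound by matching moments follows [13, 19].

### 4.2 Two models with indistinguishable outputs

**Example 2.** Let $d=1$, and let the latent states be independent and uniform on $[0,1)$. An observation is $y=(\iota,b,p,u)$, and we call $\iota$ its *type*. Densities are taken with respect to the uniform probability measure on $\{1,2,3\}\times\{\pm1\}\times[0,p_0]\times[0,1)$. Write $\oplus$ for addition modulo one.

Let $W$ have density $2\cos^2(\pi t)$ on $[-1/2,1/2]$, and let $w$ be the quantile function of $e^W/\mathbb Ee^W$. For small $\delta\ge0$, put

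$$
\chi(\theta)=\Big\{\frac{16-\theta^2}{16-(\theta-\delta)^2}\cdot\frac{16}{16-\delta^2}\Big\}^{1/2}.
$$

With $v$ from Proposition 4, the model $\mathcal M_\delta$ has measurement density

$$
g(y|x;\theta)=
\begin{cases}
\chi(\theta)\{1+b(\theta-\delta)/4\}, & \iota=1,\\[3pt]
\dfrac{1+\mathbf 1\{x\oplus u<p\}+\{1-\chi(\theta)\}v(p)}{1+p}, & \iota=2,\\[8pt]
w(x\oplus u), & \iota=3 .
\end{cases}
$$

For each $x$, the three lines average over $(b,p,u)$ to $\chi$, $2-\chi$ and $1$. Hence $g$ integrates to one.

The true parameter in $\mathcal M_\delta$ is $\theta_0=\delta$. Since $\chi(\delta)=1$, the data are independent and uniform for every $\delta$. The model $\mathcal M_0$ does not depend on $v$.

Observations of type 1 identify the parameter. The factor $\chi$ conceals the shift by $\delta$ in their average log-likelihood. The probability mass needed to do this is exchanged with type 2, where small filters cannot see it. Observations of type 3 supply smooth Monte Carlo noise.

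Park's confidence intervals also use partial sums of (2) over blocks of observations [17, Section 3.3]. Our lower bound allows this if the blocks are long. We say that a procedure has *$\gamma$-block access* if each run reports the sum over every block of a fixed partition of $\{1,\dots,n\}$ into blocks of size at least $n^\gamma$. Definition 1 is the case $\gamma=1$.

**Proposition 5 (Lower bound).** Fix $0<\eta<\gamma\le1$. There are $c,C>0$, depending only on $\eta$, for which the following holds. Suppose that

$$
\log n\le M\le n^{\gamma-\eta}\qquad\text{and}\qquad\Gamma\ge C\log M .
$$

Then for large $n$ one can choose $v$ and

$$
\delta\ge 2n^{-1/2}\exp\{c\min(\Gamma,\log n)\}
$$

so that the models $\mathcal M_0$ and $\mathcal M_\delta$, each generating data at its true parameter, have these properties.

(a) Both satisfy Assumption 1 with $\epsilon=1/100$. In both, Assumption 2 holds with probability tending to one, and $\theta_{\rm MLE}-\theta_0=O_P(n^{-1/2})$.

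(b) The total variation distance between the two joint laws of the data, the procedure's randomization and all filter outputs tends to zero, uniformly over $(M,J)$-procedures with $\gamma$-block access.

The proof is in Section S5. By (b), every such estimator misses $\theta_0$ by at least $\delta/2$ with probability at least $1/2-o(1)$ in one of the two models. Likewise, an interval with coverage at least $1-\alpha$ in both models has length at least $\delta$ with probability at least $1-2\alpha-o(1)$ under $\mathcal M_0$.

The difference between the two models can be placed entirely in the simulator. If the numbers $\theta-\delta$ and $\chi(\theta)$ are appended to the latent state, both models have the same known measurement density, and the filter outputs are unchanged.

### 4.3 The number of particles

**Corollary 1.** Fix $\eta\in(0,1)$, and let $(\log n)^3\le M\le n^{1-\eta}$. There are constants $C=C(d,\epsilon)$ and $c=c(\eta)>0$ with the following properties.

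(a) If $J\ge C(\log n)^3/(\log M)^2$, there is an efficient $(M,J)$-procedure.

(b) Let $d=1$ and $\epsilon\le1/100$. If $J\le c(\log n)^3/(\log M)^2$, no $(M,J)$-procedure attains $\hat\theta-\theta_{\rm MLE}=O_P(n^{-1/2})$ uniformly under Assumptions 1 and 2.

*Proof.* In (a), we have $J\ge C\log n$ and $\Gamma\le C^{-1/2}\log M$. For large $C$, the bound in Proposition 3 therefore tends to zero.

In (b), we have $\Gamma\ge c^{-1/2}\log M$, so Proposition 5 applies with $\gamma=1$ when $c$ is small. By Proposition 5(a), a procedure with the stated accuracy would satisfy $\hat\theta-\theta_0=O_P(n^{-1/2})$ in both models. Since $\sqrt n\,\delta\to\infty$, this contradicts Proposition 5(b). ∎

**Corollary 2.** There is an efficient procedure whose filter sizes sum to $O\{(\log n)^3\}$. For $d=1$ and $\epsilon\le1/100$, there is none whose filter sizes always sum to at most $c(\log n)^3/(\log\log n)^2$, where $c>0$ is an absolute constant.

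*Proof.* Run Algorithm 1 with $m=R=1$. Steps 1–3 use $O(\log n)$ score estimates, each with $O(k^3/m_0)=O(k^2)$ particles, and step 4 uses $O(k^3)$ particles. By Proposition 2 and inequality (S9) below, $\sqrt n\|\hat\theta-\theta_{\rm MLE}\|=O_P(k^{-1/4})$.

Conversely, a procedure with total budget $T\le(\log n)^3$ is a $(\lceil(\log n)^3\rceil,T)$-procedure. Now apply Corollary 1(b). ∎

## 5 Discussion

For strongly mixing analytic models with a regular likelihood, the bias of metamodel-based inference can be removed by treating the filter size as a design variable. The cost exceeds that of simulating the process once by a factor $(\log n)^{3+o(1)}$. In the worst case, no other use of independent simulated log-likelihoods does better.

The lower bound is a minimax statement, since the alternative $\mathcal M_\delta$ changes with $n$. It does not cover methods that inspect the particles or the individual terms of (2), or that share random numbers between runs. It also does not cover $M\ge n$, where Proposition 3 still shows that $J$ of order $\log n$ suffices. The bounds in Corollary 2 differ by a factor $(\log\log n)^2$.

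The upper bound is asymptotic. We have not optimized its constants or tested the algorithm numerically. Assumption 1 excludes models with Gaussian transitions, including some examples in [17], and we do not know whether (1) holds for them.

---

# Supplementary text

## S1 Proof of Proposition 1

We use coordinates in which the exact filter at $\theta^\circ$ is a linear contraction, a standard device [4]. The contraction enlarges the domain of holomorphy at every step of a backward recursion. This compensates for the derivatives used in expanding the sampling error.

### S1.1 Change of coordinates

For functions of the state, $\|\cdot\|$ is the norm of complex $L^1(\nu)$, and $\nu(u)=\int u\,d\nu$. Define $h_{n+1}=1$ and, for $i\le n$,

$$
h_i(x)=g(y_i|x;\theta^\circ)\int f(x'|x;\theta^\circ)h_{i+1}(x')\,\nu(dx'),
\qquad
S_i^\theta(x,x')=\frac{g(y_i|x;\theta)f(x'|x;\theta)h_{i+1}(x')}{h_i(x)} .
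$$

Assumption 1 gives $\sup h_i/\inf h_i\le\epsilon^{-4}$. The kernel $S_i=S_i^{\theta^\circ}$ is a Markov transition density with

$$
\epsilon^2h_{i+1}(x')/\nu(h_{i+1})\le S_i(x,x')\le\epsilon^{-5}.
$$

Write $uS=\int u(x)S(x,\cdot)\,\nu(dx)$. Subtracting the minorant from $S_i$ shows that

$$
\|uS_i\|\le(1-\epsilon^2)\|u\|\qquad\text{whenever }\nu(u)=0. \tag{S1}
$$

By Cauchy's estimates, $|S_i^\theta/S_i-1|\le C\|\theta-\theta^\circ\|$ for complex $\theta$ with $\|\theta-\theta^\circ\|\le\epsilon/2$.

For $\psi$ with $\nu(\psi)=1$, set

$$
\phi[\psi]=\frac{\psi/h_i}{\nu(\psi/h_i)},\qquad
\Xi_i(x;\psi)=\nu(\psi/h_i)\,h_i(x)\,S_i^\theta(x,\cdot)\in L^1(\nu).
$$

Then $\int\Xi_i(x;\psi)\,\phi[\psi](x)\,\nu(dx)=\psi S_i^\theta$.

Consider a filter of size $j$ run at a real $\theta$. Put $\psi_i=\phi_ih_i/\nu(\phi_ih_i)$ and $\bar\Xi_i=j^{-1}\sum_l\Xi_i(X_i^l;\psi_i)$. Substitution gives $\phi_i=\phi[\psi_i]$, $\psi_{i+1}=\bar\Xi_i/\nu(\bar\Xi_i)$, and

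$$
\nu(\bar\Xi_i)=\frac1j\sum_lg(y_i|X_i^l;\theta)\cdot\frac{\nu(\phi_{i+1}h_{i+1})}{\nu(\phi_ih_i)} .
$$

Consequently,

$$
\ell^S_j(\theta)=\log\nu(\phi_1h_1)+\sum_{i=1}^n\log\nu(\bar\Xi_i). \tag{S2}
$$

If each $\bar\Xi_i$ is replaced by $\psi_iS_i^\theta$, the same identities describe the exact filter, and the right side of (S2) equals $\ell(\theta)$.

### S1.2 One step of the recursion

We drop the index $i$. Let $\mathcal P$ be the set of probability densities, and let

$$
\Omega_r=\{\psi:\ \nu(\psi)=1,\ \operatorname{dist}(\psi,\mathcal P)<r\}.
$$

These sets are convex and open in the complex hyperplane $\nu(\psi)=1$. Put

$$
\rho=\epsilon^4/4,\qquad \Omega=\Omega_\rho,\qquad \Omega^+=\Omega_{\rho(1+\epsilon^2)},\qquad \sigma=\rho\epsilon^4/8 .
$$

Let $\psi\in\Omega^+$. Since $\rho(1+\epsilon^2)\le\epsilon^4/2$, we have $|\nu(\psi/h)|\ge\frac12\inf(1/h)$. Hence $\|\phi[\psi]\|\le C$. Also, $\Xi(x;\psi)$ is bounded pointwise by $C$. By (S1), $\psi S\in\Omega_{\rho(1-\epsilon^4)}$.

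Let $F$ be holomorphic and $1$-Lipschitz on $\Omega$, and define

$$
\hat F(u)=\log\nu(u)+F\{u/\nu(u)\}.
$$

If $\|u-\psi S\|<2\sigma$, then $\|u/\nu(u)-\psi S\|\le4\|u-\psi S\|<\rho\epsilon^4$. Thus $\hat F$ is holomorphic on this ball, and there

$$
|\hat F(u)-F(\psi S)|\le6\|u-\psi S\|\le1. \tag{S3}
$$

Put $u_0=\psi S^\theta$. For small $c_0$, we have $\|u_0-\psi S\|\le C\|\theta-\theta^\circ\|\le\sigma$. For $r\ge1$, let $Q_r=D^r\hat F(u_0)/r!$, a symmetric $r$-linear form. Cauchy's estimates on a disc of radius $\sigma$ and on a polydisc with radii $\sigma/r$ give

$$
|Q_r(\Delta,\dots,\Delta)|\le(\|\Delta\|/\sigma)^r,\qquad \|Q_r\|\le(e/\sigma)^r. \tag{S4}
$$

Let $\xi(x)=\Xi(x;\psi)-u_0$. Let $\Pi_r$ be the set of partitions of $\{1,\dots,r\}$ with no singleton blocks. For $\pi\in\Pi_r$, number its $|\pi|$ blocks, write $\pi(a)$ for the block containing $a$, and put

$$
I_\pi=\int Q_r\big(\xi(x_{\pi(1)}),\dots,\xi(x_{\pi(r)})\big)\prod_{l=1}^{|\pi|}\phi[\psi](x_l)\,\nu(dx_l).
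$$

Then $|I_\pi|\le C^r$. Define

$$
\mathcal TF(\psi)=\hat F(u_0)+\sum_{r=2}^{2k-1}\sum_{\pi\in\Pi_r}z^{r-|\pi|}\prod_{l=1}^{|\pi|-1}(1-lz)\;I_\pi . \tag{S5}
$$

*Stability.* A partition in $\Pi_r$ has $b\le r/2<k$ blocks. There are at most $b^r/b!\le e^bb^{r-b}$ partitions with $b$ blocks. If $k|z|\le1$, then $|1-lz|\le2$ and $(b|z|)^{r-b}\le(k|z|)^{r/2}$. The $r$th term of (S5) is therefore at most $C^r(k|z|)^{r/2}$ in modulus. Summing over $r$ and using (S3), we obtain for small $c_0$

$$
\sup_{\psi\in\Omega^+}|\mathcal TF(\psi)-F(\psi S)|\le C\big(k|z|+\|\theta-\theta^\circ\|\big)\le\rho\epsilon^4 .
$$

Within the hyperplane, every point of $\Omega$ is the center of a ball of radius $\rho\epsilon^2$ contained in $\Omega^+$. By Cauchy's estimate and convexity, the difference above is $\epsilon^2$-Lipschitz on $\Omega$. By (S1), the map $\psi\mapsto F(\psi S)$ is $(1-\epsilon^2)$-Lipschitz. Hence

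$$
\mathcal TF\text{ is }1\text{-Lipschitz on }\Omega,\qquad \sup_\Omega|\mathcal TF|\le\sup_\Omega|F|+1. \tag{S6}
$$

This argument uses that $\mathcal TF$ is holomorphic on $\Omega^+$. It is, because it is bounded and, by dominated convergence, holomorphic along complex lines. For the same reason, if $F$ is jointly holomorphic in $(\psi,z,\theta)$, then so is $\mathcal TF$.

*Accuracy.* Now let $\psi\in\mathcal P$, let $\theta$ be real, and let $z=1/j$. Put $\Delta=\bar\Xi-u_0$, the average of $j$ independent copies of $\xi(X)$ with $X\sim\phi[\psi]$.

Expand $\mathbb EQ_r(\Delta,\dots,\Delta)$ by multilinearity, and group the terms according to which particle indices coincide. Terms with a singleton vanish, because $\mathbb E\xi(X)=0$. Each $\pi\in\Pi_r$ occurs $j(j-1)\cdots(j-|\pi|+1)$ times, with factor $j^{-r}$. Thus $\mathcal TF(\psi)$ is exactly the expectation of the Taylor polynomial of $\hat F$ of degree $2k-1$ about $u_0$, evaluated at $\bar\Xi$.

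Both $\bar\Xi$ and $u_0$ are nonnegative, with integrals in $[1/C,C]$. Therefore

$$
|\hat F(\bar\Xi)-\hat F(u_0)|\le C\|\Delta\|.
$$

Put $s=\|\Delta\|/\sigma$. If $s\le1/2$, then (S4) bounds the Taylor remainder by $2s^{2k}$. If $s>1/2$, the remainder is at most $Cs+\sum_{r=1}^{2k-1}s^r\le C(2s)^{2k}$.

Since $\xi$ is bounded pointwise, Jensen's and Hoeffding's inequalities give, for every integer $a\ge1$,

$$
\mathbb E\|\Delta\|^{2a}\le\int\mathbb E|\Delta(x')|^{2a}\,\nu(dx')\le(Ca/j)^a .
$$

Taking $a=k$ and $a=1$, we conclude that

$$
|\mathbb E\hat F(\bar\Xi)-\mathcal TF(\psi)|\le(Ck/j)^k,\qquad
\operatorname{Var}\hat F(\bar\Xi)\le C/j. \tag{S7}
$$

### S1.3 Iteration

Let $F_{n+1}=0$ and $F_i=\mathcal T_iF_{i+1}$. By (S6), each $F_i$ is $1$-Lipschitz on $\Omega$ and bounded by $n$. Each is jointly holomorphic in $(\psi,z,\theta)$ and real at real arguments.

For small $c_0$ and complex $\theta$, the function $\psi_1=f_1(\cdot\,;\theta)h_1/\nu\{f_1(\cdot\,;\theta)h_1\}$ lies in $\Omega$. Moreover, $\log\nu\{f_1(\cdot\,;\theta)h_1\}$ is within $1$ of $\ell(\theta^\circ)$. Define

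$$
\Lambda(z,\theta)=\log\nu\{f_1(\cdot\,;\theta)h_1\}+F_1(\psi_1).
$$

This function is holomorphic, and $|\Lambda-\ell(\theta^\circ)|\le n+1\le2n$. At $z=0$ the sum in (S5) vanishes. The recursion is then the exact filter, so $\Lambda(0,\theta)=\ell(\theta)$.

For real $\theta$ and $z=1/j$, identity (S2) telescopes to

$$
\ell^S_j(\theta)=\Lambda(1/j,\theta)+\sum_{i=1}^n\big\{\hat F_{i+1}(\bar\Xi_i)-F_i(\psi_i)\big\}.
$$

Let $Z'$ be the sum of the conditional means of these terms given the past, and let $Z$ be the remaining sum of martingale differences. The claimed bounds follow from (S7). ∎

## S2 Proof of Proposition 2

*Sizes.* We have $m<t_j\le3k/2$ and $|t_l-t_j|\ge|l-j|/2$. Also, $t_j=j$ for $j\ge2m$, and $j<t_j<2m$ otherwise. It follows that $4Ak/9\le J_j\le\lceil Ak^3/m^2\rceil$ and

$$
\sum_jJ_j\le k+Ak^3\Big(\frac2m+\frac1{2m}\Big)\le\frac{3Ak^3}{m}.
$$

Put $J_j^*=Ak^3/t_j^2$. For $l\ne j$,

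$$
|J_j^*-J_l^*|=\frac{Ak^3|t_l-t_j|(t_l+t_j)}{t_l^2t_j^2}\ge\frac{Ak^2}{3t_j^2}\ge2 .
$$

In particular, the rounded sizes are distinct.

*Weights.* We show that

$$
|\lambda_j|\le3\exp\{10m-j^2/(4k)\}. \tag{S8}
$$

First,

$$
\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2(k!)^2}{(k-j)!(k+j)!}
=2\prod_{l=1}^j\Big(1-\frac j{k+l}\Big)\le2e^{-j^2/(2k)} .
$$

The weight for the unrounded sizes is $\lambda_j^*=\prod_{l\ne j}t_l^2/(t_l^2-t_j^2)$, and we compare it with this product. The numerators increase by a factor of at most $\prod_{l\le2m}(2m/l)^2\le e^{4m}$.

For the denominators, the ratio $|l^2-j^2|/|t_l^2-t_j^2|$ is at most $2$ for every $l$. For $l>2m$, it is also at most $l^2/(l^2-4m^2)$. Since

$$
\prod_{l>2m}\frac{l^2}{l^2-4m^2}=\binom{4m}{2m}\le16^m,
$$

the denominators contribute a factor of at most $64^m$. Thus $|\lambda_j^*|\le2e^{9m-j^2/(2k)}$.

Rounding multiplies the numerator of $\lambda_j$ by at most $(1+1/J_j^*)^k\le e^{9/(4A)}\le1.1$. It changes each difference in the denominator by less than one. Use $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$, together with $t_j^2\le j^2+4mk$ and $A\ge24$. The resulting factor is at most

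$$
\exp\Big(2\sum_{l\ne j}\frac1{|J_j^*-J_l^*|}\Big)\le\exp\Big(\frac{6t_j^2}{Ak}\Big)\le\exp\Big(\frac{j^2}{4k}+m\Big).
$$

This proves (S8). In particular, $\sum_j|\lambda_j|\le3ke^{10k}$ and $\sum_j\lambda_j^2\le Ce^{20m}\sqrt k$.

*Error.* Apply Proposition 1 with $\theta^\circ=\theta$, and consider

$$
G(\tau)=\frac{\Lambda(\tau^2/k,\theta+\tau e)-\Lambda(\tau^2/k,\theta-\tau e)}{2\tau}.
$$

This function is even and holomorphic on $|\tau|<c_0$. It is bounded by $Cn$ by the Schwarz lemma, and $G(0)=\partial_e\ell(\theta)$.

Since $\tau_j^2=k/J_j\le9/(4A)$, all $\tau_j$ are below $c_0/2$ when $A$ is large. Truncating the power series of $G$ gives a polynomial $P$ of degree less than $k$ such that

$$
P(0)=\partial_e\ell(\theta),\qquad |G(\tau_j)-P(1/J_j)|\le n(C\tau_j^2)^k .
$$

Proposition 1 now gives $D_j=P(1/J_j)+Z_j+Z_j'$, where the $Z_j$ are independent and centered, and

$$
\mathbb EZ_j^2\le\frac{Cn}{RJ_j\tau_j^2}=\frac{Cn}{Rk},\qquad
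|Z_j'|\le nC^k\tau_j^{2k-1}\le n\Big(\frac C{\sqrt A}\Big)^k .
$$

The constants $C$ here do not depend on $A$.

Lagrange interpolation gives $\sum_j\lambda_jP(1/J_j)=P(0)$. For $A$ large enough, $|\sum_j\lambda_jZ_j'|\le ne^{-k}\le1$. Finally, $\operatorname{Var}(\sum_j\lambda_jZ_j)\le Ce^{20m}n/(R\sqrt k)$. Dividing by $n$ and combining the $d$ coordinates completes the proof. ∎

## S3 Proof of Proposition 3

*Budget.* If $J\ge C\log n$ with $C$ large, then $m\le k$ and $Ak^3/m_0^2\le J$. All filter sizes are therefore at most $J$. Steps 1–3 use $O\{(\log n)^2\}$ runs, which is at most $M/2$ when $C$ is large. Step 4 uses $2dkR\le M/2$ runs.

*Step 1.* Let $\bar\ell=\ell/n$, and let $\mathcal B\subset\mathsf\Theta$ be the closed ball of radius $r_0=\epsilon/C_1$ about $\theta_{\rm MLE}$. Assumption 2 gives $\nabla\bar\ell(\theta_{\rm MLE})=0$ and $-\nabla^2\bar\ell(\theta_{\rm MLE})\succeq2\epsilon I$. Hence $\epsilon I\preceq-\nabla^2\bar\ell\preceq C_1I$ on $\mathcal B$.

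Some grid point has $\bar\ell\ge\max\bar\ell-\epsilon r_0^2/2$, whereas $\bar\ell\le\max\bar\ell-\epsilon r_0^2$ outside $\mathcal B$. Proposition 1, with expansion order one, gives $\ell^S_k/n-\bar\ell=O_P\{k^{-1}+(nk)^{-1/2}\}$ at each grid point. So step 1 selects a point of $\mathcal B$ with probability tending to one.

*Steps 2 and 3.* By Proposition 2, each $\hat s_{m_0,1}$ has conditional root mean square error at most $Cn^{-9/20}$. By Chebyshev's inequality and a union bound, all $O(\log n)$ of these errors are at most $n^{-2/5}$ with probability tending to one. We work on this event and on the event from step 1.

An exact gradient step from a point of $\mathcal B$ multiplies the distance to $\theta_{\rm MLE}$ by at most $1-\epsilon/C_1$. For large $n$, the iterates therefore stay in $\mathcal B$, and step 2 ends with $\|\tilde\theta-\theta_{\rm MLE}\|\le Cn^{-2/5}$. Taylor's theorem then gives

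$$
\hat H=\nabla^2\bar\ell(\theta_{\rm MLE})+O(n^{-1/5}),\qquad
\nabla\bar\ell(\tilde\theta)=\hat H(\tilde\theta-\theta_{\rm MLE})+O(n^{-3/5}).
$$

*Step 4.* It follows that, for any $m$ and $R$, with probability tending to one,

$$
\|\hat\theta-\theta_{\rm MLE}\|\le C\|\hat s_{m,R}(\tilde\theta)-\nabla\bar\ell(\tilde\theta)\|+Cn^{-3/5}. \tag{S9}
$$

For the stated choices, $e^{10m}\le Ce^{C\Gamma}$ and $R\sqrt k\ge cM/\sqrt k\ge cM^{3/4}$. Proposition 2, applied conditionally on $\tilde\theta$, completes the proof. ∎

## S4 Proof of Proposition 4

### S4.1 The coefficients of $\beta_j$

Using $1/(j+s)=\int_0^1t^{j+s-1}dt$ and the beta integral, we find

$$
\beta_j(p)=j\int_0^1t^{j-1}\{1-p(1-t)\}^j\,dt=\sum_{r\ge0}e_r(j)p^r,
$$

where $e_0=1$ and

$$
e_r(x)=(-1)^r\frac{x(x-1)\cdots(x-r+1)}{(x+1)\cdots(x+r)} .
$$

For integers $j\ge0$, we have $e_r(j)=(-1)^r\binom{2j}{j-r}/\binom{2j}{j}$. This has modulus at most one, and it vanishes exactly when $r>j$. Also $e_r(\infty)=(-1)^r$, so $1/(1+p)=\sum_re_r(\infty)p^r$.

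The functions $e_0,\dots,e_N$ are linearly independent, since their values at $0,\dots,N$ form a nonsingular triangular matrix. They therefore form a basis of

$$
\mathcal R_N=\Big\{\frac{q(x)}{(x+1)\cdots(x+N)}:\ \deg q\le N\Big\}.
$$

### S4.2 A rational function that is small on $[0,J]$

Write $\Gamma_N=N^{3/2}/\sqrt J$. We construct real numbers $a_0,\dots,a_N$ such that

$$
|a_r|\le2\cdot6^r,\qquad\sum_ra_re_r(\infty)=1,\qquad
\max_{1\le j\le J}\Big|\sum_ra_re_r(j)\Big|\le2e^{-\Gamma_N/2}. \tag{S10}
$$

If $J<N$, take $a_N=(-1)^N$ and all other $a_r=0$. The maximum in (S10) is then zero.

Suppose that $J\ge N$. Put

$$
\zeta_l=\sqrt{\frac l{l+J}},\qquad
B(\zeta)=\prod_{l=1}^N\frac{\zeta+\zeta_l}{\zeta-\zeta_l},\qquad
\Phi(x)=\frac{B(\zeta)+B(-\zeta)}2\quad\text{with }\zeta^2=\frac x{x-J}.
$$

Over the common denominator $\prod_l(\zeta^2-\zeta_l^2)$, the numerator of $\Phi$ is a real polynomial of degree $N$ in $\zeta^2$. Since

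$$
\zeta^2-\zeta_l^2=\frac{J(x+l)}{(x-J)(l+J)},
$$

we have $\Phi\in\mathcal R_N$.

For $0\le x<J$, the number $\zeta$ is purely imaginary, so $|B(\pm\zeta)|=1$. By continuity, $|\Phi|\le1$ on $[0,J]$. At infinity, $\Phi(\infty)=\cosh\log B(1)$, and

$$
\log B(1)\ge2\sum_{l=1}^N\zeta_l\ge\sqrt{2/J}\sum_{l=1}^N\sqrt l\ge\frac{2\sqrt2}3\Gamma_N .
$$

Hence $\Phi(\infty)\ge\max(1,\frac12e^{\Gamma_N/2})$.

Write $\Phi=\sum_{r\le N}c_re_r$. To bound the coefficients, define a linear functional $\mathcal L$ on trigonometric polynomials in $t$ by $\mathcal L(1)=c_0$ and $\mathcal L(2\cos2rt)=c_r$ for $1\le r\le N$. The identity

$$
(2\sin t)^{2j}=\binom{2j}j+\sum_{r=1}^j(-1)^r\binom{2j}{j-r}\,2\cos2rt
$$

gives $\mathcal L(\sin^{2j}t)=4^{-j}\binom{2j}j\Phi(j)$ for $0\le j\le N$. These values have modulus at most one, because $N\le J$.

Now $\cos2rt=(-1)^rT_{2r}(\sin t)$, where $T_{2r}$ is the Chebyshev polynomial. The moduli of its coefficients sum to at most $(1+\sqrt2)^{2r}\le6^r$. Thus $|c_r|\le2\cdot6^r$, and $a_r=c_r/\Phi(\infty)$ satisfies (S10).

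### S4.3 Realizing the coefficients as moments

Set $a_r=0$ for $N<r\le2N$. Define a linear functional on polynomials of degree at most $2N$ by $\mathcal A(p^r)=a_r$. Let

$$
P_l(p)=\sum_{r=0}^l(-1)^{l+r}\binom lr\binom{l+r}r(p/p_0)^r
$$

be the Legendre polynomials on $[0,p_0]$. They are orthogonal, with $|P_l|\le1$ on this interval and $\mathbb EP_l(p)^2=1/(2l+1)$. Therefore

$$
v_0=\sum_{l=0}^{2N}(2l+1)\mathcal A(P_l)P_l
$$

satisfies $\mathbb E\,v_0(p)p^r=a_r$ for all $r\le2N$.

Since $\sum_r\binom lr\binom{l+r}r\le\sum_r\binom lr2^{l+r}=6^l$, we have $|\mathcal A(P_l)|\le2\cdot6^l(6/p_0)^N$. Hence

$$
\sup|v_0|\le2(2N+1)^2(216/p_0)^N\le(4000/p_0)^N .
$$

In the series for $\mathbb E\,v_0(p)\beta_j(p)$ and for $\mathbb E\{v_0(p)/(1+p)\}$, the terms with $r>2N$ contribute at most

$$
(4000/p_0)^N\,\frac{p_0^{2N+1}}{1-p_0}\le3^{-N}.
$$

In particular, $\mathbb E\{v_0(p)/(1+p)\}\ge2/3$. Let $v$ be $v_0$ divided by this expectation. Then $\sup|v|\le\frac32(4.8\times10^7)^N\le e^{19N}$.

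If $J\ge N$, then $\Gamma_N\le N$, and for $j\le J$ we obtain

$$
|\mathbb E\,v(p)\beta_j(p)|\le\tfrac32\big(2e^{-\Gamma_N/2}+3^{-N}\big)\le5e^{-\Gamma_N/2}.
$$

If $J<N$, then $\beta_j$ has degree less than $N$ for $j\le J$, and the expectation is zero. ∎

## S5 Proof of Proposition 5

### S5.1 Choice of the models

Take $N=\lfloor\eta(\log n)/200\rfloor$, and take $v$ from Proposition 4. With $\Gamma_N=N^{3/2}/\sqrt J$, put

$$
\delta=n^{-1/2}e^{\min(\Gamma_N,N)/4},\qquad \kappa=\delta\sup|v|,\qquad \omega=5e^{-\Gamma_N/2}.
$$

For large $n$, we have $\Gamma_N\ge(\eta/400)^{3/2}\Gamma$. Choose the constant $C$ in the statement so large that $\Gamma_N\ge16\log M$.

Since $\Gamma\ge C\log\log n\to\infty$, the stated lower bound on $\delta$ holds for large $n$ when $c$ is small. We also have $J\le(\log n)^3\le M^3$. The normalization of $v$ forces $\sup|v|\ge1$, so

$$
\delta\le\kappa\le n^{-1/2}e^{20N}\le n^{-1/2+\eta/10}.
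$$

In the rest of the proof, $C$ denotes an absolute constant.

*Proof of (a).* On the complex disc $|\theta|<2$, the function $\chi$ is holomorphic and $|\chi-1|\le C\delta$. For large $n$, we therefore have $|g|\le4$ on this disc and $g\ge1/4$ at its real points. Assumption 1 follows, with $f_1=f=1$.

Let $n_\pm$ count the observations of type 1 with $b=\pm1$, so that $n_\pm/n\to1/6$ in probability. In $\mathcal M_\delta$, uniformly on $\mathsf\Theta$,

$$
\frac{\ell''(\theta)}n=-\frac{n_+/n}{(4+\theta-\delta)^2}-\frac{n_-/n}{(4-\theta+\delta)^2}+O(\kappa)\le-\frac1{48}+o_P(1).
$$

The score at $\theta_0=\delta$ is a sum of $n$ independent, bounded, centered variables. Hence $\theta_{\rm MLE}-\theta_0=O_P(n^{-1/2})$. With probability tending to one, $\ell''\le-n/50$ on $\mathsf\Theta$, which gives Assumption 2 with $\epsilon=1/100$. The same argument applies to $\mathcal M_0$.

### S5.2 A single run

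Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. It is jointly convex, subadditive over products, and does not increase under measurable maps. Total variation distance is at most $H$.

The data have the same law in both models, so we condition on them. Let $n_I$ be the number of observations of type 3 in block $I$. By Hoeffding's inequality and a union bound, the event $\mathcal E$ that $n_I\ge|I|/4$ for all blocks has probability tending to one.

Consider one run at $(\theta,j)$. Its particles are independent and uniform, and we use the same particles in both models. Let $\Delta_I$ be the difference between the two sums for block $I$. The three types contribute to it as follows.

- An observation of type 1 contributes $\frac12\log\{16/(16-\delta^2)\}+b_i\,a(\theta)$, where $a$ is a deterministic function with $|a(\theta)|\le C\delta$. This follows from the definition of $\chi$.
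- An observation of type 2 contributes $\{1-\chi(\theta)\}v(p_i)/\bar W_i+O(\kappa^2)$. Here the $\bar W_i=1+\mathrm{Binomial}(j,p_i)/j$ are independent, and $\mathbb E(1/\bar W_i)=\beta_j(p_i)$.
- An observation of type 3 contributes zero.

Put

$$
U_I=\sum_{i\in I:\,\iota_i=1}b_i,\qquad V_{I,j}=\sum_{i\in I:\,\iota_i=2}v(p_i)\beta_j(p_i).
$$

Then, for every admissible $\theta$ and every $j\le J$,

$$
\mathbb E(\Delta_I^2\mid y_{1:n})\le K_I:=C\Big(\delta^2U_I^2+\delta^2\sum_{l=1}^JV_{I,l}^2+|I|\kappa^2+|I|^2\kappa^4\Big).
$$

Averaging over the data gives $\mathbb EU_I^2\le|I|$. By Proposition 4, it also gives $\mathbb EV_{I,l}^2\le|I|\sup|v|^2+|I|^2\omega^2$. Thus

$$
\mathbb EK_I\le CJ\big(|I|^2\delta^2\omega^2+|I|\kappa^2+|I|^2\kappa^4\big). \tag{S11}
$$

We now use the noise from observations of type 3. Each of their log-weights is a translate of $W$. The square root of the density of $W$ is absolutely continuous on the real line, and its derivative has squared $L^2$ norm $\pi^2$. Shifting one log-weight by $t$ therefore changes its law by at most $\pi^2t^2$ in $H^2$.

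Condition also on the particles for observations of types 1 and 2, which determine every $\Delta_I$. Adding $\Delta_I$ to the sum for block $I$ has the same effect as shifting each of its $jn_I$ independent log-weights of type 3 by $\Delta_I/n_I$. This costs at most $\pi^2j\Delta_I^2/n_I$ in $H^2$.

Sum over the blocks, and remove the conditioning on the particles by convexity. On $\mathcal E$, the two conditional laws of the output of any run satisfy

$$
H^2\le\bar H^2:=4\pi^2J\sum_I\frac{K_I}{|I|}. \tag{S12}
$$

### S5.3 Adaptive runs

The bound (S12) does not depend on $\theta$ or $j$. Condition on data in $\mathcal E$ and on the procedure's own randomization. Integrating out the runs one at a time, starting from the last, shows that the Hellinger affinity $1-H^2/2$ of the two output sequences is at least $(1-\bar H^2/2)_+^M$. Their squared Hellinger distance is therefore at most $M\bar H^2$, however the runs are chosen.

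The total variation distance in (b) is consequently at most $\mathsf P(\mathcal E^c)+(M\,\mathbb E\bar H^2)^{1/2}$. There are at most $n^{1-\gamma}$ blocks, so (S11) gives

$$
M\,\mathbb E\bar H^2\le CMJ^2\big(n\delta^2\omega^2+n^{1-\gamma}\kappa^2+n\kappa^4\big).
$$

The first term is at most $CM^7e^{-\Gamma_N/2}\le C/M$. Since $M\le n^{\gamma-\eta}$ and $\kappa\le n^{-1/2+\eta/10}$, the other two terms are at most $C(\log n)^6n^{-4\eta/5}$ and $C(\log n)^6n^{-3\eta/5}$. All three tend to zero, which proves (b). ∎
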